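# Every directional search needs order $N^2$ complete line searches on some quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth-first directional search examines a whole line before it changes direction. We ask how many lines are needed when each one is examined exactly and at unit cost. In large dimension $N$, every randomized adaptive algorithm needs $\Omega(N^2)$ lines, in the worst case, to obtain half of the possible decrease of a convex quadratic with condition number at most $N^{24}$. The same bound holds for leaving a saddle point whose relative negative curvature is of order $N^{-22}$. The classical $O(N^2)$ count of conjugate direction methods is therefore optimal. For complete searches over $k$-dimensional affine subspaces, both tasks have complexity $\Theta(N^2/k^2)$. For $1$-Lipschitz convex functions on the unit ball and $\epsilon\le N^{-81}$, the number of lines lies between $\Omega(N^2\ln(1/\epsilon)/\ln N)$ and $O(N^2\ln(1/\epsilon))$. The proof hides a matrix inside a random Hessian, so that $T$ exact linear measurements of the Hessian can be simulated by $O(1+T/N)$ products with the hidden matrix.

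## 1 Introduction

We study the black-box problem

$$
\min\ f(x)\qquad \text{s.t. } x\in\mathcal X, \tag{1}
$$

where $\mathcal X$ is the closed unit ball of $\mathbb R^N$ and $f$ is continuous on $\mathbb R^N$. The optimal value is written $f^*$.

Zhang and Xing [1] proposed depth-first directional search (DFDS), which keeps stepping along each sampled direction until it finds an improvement or reaches the boundary. They gave an exponential upper bound on the number of directions, and their experiments favor depth over single evaluations as $N$ grows. This raises the question of how much depth can achieve at best. To answer it, we let an algorithm choose any line and receive the entire restriction of $f$ to that line. We call this a *complete line search* and count only the number of lines. A lower bound in this model applies to every rule for choosing directions and step sizes.

The relevant literature falls into three groups: upper bounds for search methods, lower bounds for function values, and lower bounds for matrix queries.

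Among search methods, pure adaptive search (PAS) needs a number of iterations linear in $N$ on Lipschitz problems, but each iteration requires a uniform sample from a level set [2]. Improving hit-and-run imitates PAS with random lines. It needs $O(N^{5/2})$ evaluations on elliptical programs when its directions are adapted to the Hessian [3]. Random pursuit needs $O(N\kappa\ln(1/\epsilon))$ line searches on smooth strongly convex functions with condition number $\kappa$ [4]. Conjugate direction methods such as Powell's minimize a strictly convex quadratic with $O(N^2)$ line searches [5]. For general convex functions, Protasov's method uses $O(N^2\ln N\ln(1/\epsilon))$ values [6].

Lower bounds for exact function values advanced only recently. Kerger [7] proved a near-quadratic bound for deterministic algorithms on nonsmooth convex functions, and Zhang, Zhang, Qi and Lin [8] treated randomized algorithms. For smooth strongly convex functions, Wu et al. [9] obtained a bound of order $N\sqrt\kappa$. Their construction requires $\kappa^{3/2}\ln N=O(N)$, so that bound stays below order $N^{4/3}$. All these results count one real number per query and do not by themselves bound the number of lines. For example, one line can meet all $N$ affine pieces of $\max_i x_i$.

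For quadratics, Braverman, Hazan, Simchowitz and Woodworth [10] proved that $\Omega(N)$ matrix–vector products are needed at polynomial condition number. Two products determine the restriction of a quadratic to a line, so this gives $\Omega(N)$ lines. Scalar linear queries to a matrix are studied in [11–13]. We know of no earlier quadratic lower bound for minimizing a quadratic with fully adaptive queries and exact real answers. Thus a factor of $N$ separated the known bounds for line searches.

We close this gap. The following statements hold for all sufficiently large $N$ and for randomized algorithms with unlimited computation.

1. Obtaining half of the possible decrease of a convex quadratic with condition number at most $N^{24}$ takes $\Theta(N^2)$ complete line searches in the worst case. So does finding a negative value of a quadratic form whose Hessian has norm at most $1$ and an eigenvalue at most $-N^{-22}/2$. With $k$-dimensional searches the complexity is $\Theta(N^2/k^2)$ (Theorem 3).
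2. Both $\Omega(N^2)$ bounds hold for arbitrary adaptive linear measurements of the Hessian (Theorem 2). In particular they hold for function values, with no logarithmic loss.
3. For convex functions that are $1$-Lipschitz on $\mathcal X$, and $\epsilon\le N^{-81}$, order $N^2\ln(1/\epsilon)/\ln N$ lines are necessary and order $N^2\ln(1/\epsilon)$ suffice (Theorem 4).

The constants and exponents are not optimized. Our bounds concern inverse-polynomial or finer accuracy, and they do not replace those of [7–9] at coarser accuracy or smaller condition number.

The main tool is a simulation theorem (Theorem 1). We place a small copy of a hard matrix on a hidden subspace and put larger Gaussian noise on the orthogonal complement. A measurement can see the hard matrix only if it almost avoids this noise. We show that all such measurements available to the algorithm have nearly low rank, and that a few matrix–vector products, chosen online, answer all of them. Hidden random subspaces are also used in the memory lower bounds of [14]. Our rank argument is a quantitative form of an argument of Flanders [15], and the hard matrix is a Wishart matrix as in [10].

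Section 2 fixes the model and recalls some tools. Section 3 proves the simulation theorem, Section 4 derives the complexity bounds, and Section 5 lists what remains open.

## 2 Preliminaries

$\mathbb S^N$ is the space of real symmetric $N\times N$ matrices, with inner product $(M,H)=\operatorname{tr}(MH)$ and norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm, and $s_1(M)\ge s_2(M)\ge\cdots$ are the singular values of $M$. For a subspace $\mathcal V$, $P_{\mathcal V}$ is the orthogonal projector onto it, and $M|_{\mathcal V}$ is the compression $P_{\mathcal V}MP_{\mathcal V}$, viewed as an operator on $\mathcal V$. A standard Gaussian $G\in\mathbb S^N$ is one for which $(M,G)$ is centered normal with variance $\|M\|_F^2$ for every $M$.

Throughout, $N$ exceeds a sufficiently large absolute constant. Every $o(1)$ term depends on $N$ alone.

**Definition 1.** (Searches.) A *$k$-search* selects an affine subspace of $\mathbb R^N$ of dimension at most $k$ and returns the restriction of $f$ to it. A complete line search is a $1$-search. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$.

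**Definition 2.** (Matrix queries.) A *linear measurement* of $H\in\mathbb S^N$ selects $M\in\mathbb S^N$ and returns $(M,H)$ exactly. A *product* with a matrix $A$ selects a vector $w$ and returns $Aw$.

**Assumption 1.** Each query and the output of an algorithm are Borel functions of a random seed and the previous answers. The number of queries has a fixed upper bound. An algorithm that makes matrix queries is extended arbitrarily to all sequences of answers.

We use two classical inequalities. By Bernstein's inequality [16], a real polynomial $\psi$ of degree at most $m$ satisfies $|\psi'(0)|\le (m/h)\max_{|t|\le h}|\psi(t)|$. By Grünbaum's inequality [17], a halfspace whose boundary contains the centroid of a convex body holds at most the fraction $1-1/e$ of its volume. The next fact is standard.

**Lemma 1.** *Let $\Xi$ be a centered Gaussian element of $\mathbb S^N$ whose covariance $[L,L']=E[(L,\Xi)(L',\Xi)]$ is nondegenerate. Suppose that $L_1,\dots,L_T$ are orthonormal for $[\cdot,\cdot]$, and that $L_t$ is a function of $(L_1,\Xi),\dots,(L_{t-1},\Xi)$. Then the values $(L_t,\Xi)$ are independent standard normal variables.*

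*Proof.* After a linear change of coordinates, $\Xi$ is standard and $[\cdot,\cdot]$ is the Euclidean inner product. By induction, given the first $t-1$ values, the component of $\Xi$ orthogonal to $L_1,\dots,L_{t-1}$ is standard Gaussian in that orthogonal complement. The unit vector $L_t$ is then fixed and lies in this complement. ∎

The following lemma rests on the Schur complement property of Wishart matrices used in [10].

**Lemma 2.** *Let $m\ge4$, and let $B$ be an $n\times m$ matrix of independent standard normal entries. For an algorithm that makes $p\le m/2$ products with $B^TB$, the output laws for $n=m-1$ and $n=m$ are within total variation distance $\sqrt{p/(2m)}$.*

*Proof.* Fix the seed. By rotational invariance we may take the first query to be $e_1$. Write $B=[b,\ B']$, and put $\zeta=\|b\|^2$ and $h=B'^Tb/\|b\|$. Then

$$
B^TB=\begin{pmatrix}\sqrt\zeta\\ h\end{pmatrix}\begin{pmatrix}\sqrt\zeta\\ h\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&C\end{pmatrix},\qquad C=B'^T\Big(I-\frac{bb^T}{\|b\|^2}\Big)B'.
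$$

Here $\zeta\sim\chi^2_n$, the vector $h$ is standard Gaussian, and $C$ has the law of $B^TB$ with $(n,m)$ replaced by $(n-1,m-1)$. These three objects are independent. The first answer is determined by $\zeta$ and $h$, and each later product reduces to one product with $C$.

By induction, the output is obtained from independent variables $\chi^2_n,\dots,\chi^2_{n-p+1}$ by a random procedure that does not depend on $n$. The Hellinger affinity of $\chi^2_\nu$ and $\chi^2_{\nu+1}$ is

$$
\frac{\Gamma(\nu/2+1/4)}{\sqrt{\Gamma(\nu/2)\,\Gamma(\nu/2+1/2)}}\ \ge\ e^{-1/(8\nu)}\qquad(\nu\ge2),
$$

because $(\ln\Gamma)''(x)\le 2/x$ for $x\ge1$. All relevant $\nu$ are at least $m/2$, so the two product laws have affinity $a\ge e^{-p/(4m)}$. Their total variation distance is at most $\sqrt{1-a^2}\le\sqrt{p/(2m)}$. ∎

## 3 Simulation of Linear Measurements

This section constructs the random Hessian and reduces its linear measurements to products with a smaller matrix. Put

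$$
m=\lfloor N/2\rfloor,\quad q=\lfloor N/4\rfloor,\quad \theta=N^{-2},\quad \delta=N^{-15},\quad \mu=N^{-24},\quad \sigma=N^{-25}.
$$

**Definition 3.** (Masked matrix.) Let $z_1,\dots,z_{N-m}$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $P$ be the projector onto their span. Let the columns of $U\in\mathbb R^{N\times m}$ be a uniformly random orthonormal basis of $\ker P$. Let $G,G'$ be standard Gaussian elements of $\mathbb S^N$, independent of each other and of the rest. For $A\in\mathbb S^m$, define

$$
H(A)=\tfrac12P+\theta PGP+\delta\,UAU^T+\sigma G'+2\mu I. \tag{2}
$$

We call $A$ *admissible* if $A\succeq0$ and $\operatorname{tr}A\le1$.

The noise $\theta PGP$ hides $A$ from most measurements. The much smaller noise $\sigma G'$ limits what an exact real answer can reveal about $P$.

Let $\mathcal G$ be the event that $\|G\|_F$, $\|G'\|_F$ and all $\|z_i\|$ are at most $N$. Chebyshev's inequality gives $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, for admissible $A$,

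$$
\tfrac14P+\delta UAU^T+\mu I\ \preceq\ H(A)\ \preceq\ \tfrac34P+\delta UAU^T+3\mu I\ \preceq\ I. \tag{3}
$$

We first show that a fixed matrix with many large singular values is very unlikely to almost vanish on the range of $P$.

**Lemma 3.** *Let $1\le r\le q/2$ be an integer, and let $M\in\mathbb S^N$ be fixed with $s_{2r}(M)\ge a>0$. Then*

$$
\Pr\big(|z_{q+i}^TMz_j|\le aN^{-2}\ \text{ for all } 1\le i,j\le q\big)\le N^{-rN/10}.
$$

*Proof.* Examine $Mz_1,\dots,Mz_q$ in order. Select a vector if its distance from the span $\mathcal R$ of those already selected exceeds $a/N$. Stop when $r$ vectors have been selected.

While $\dim\mathcal R<r$, the matrix $P_{\mathcal R^\perp}M$ differs from $M$ by a matrix of rank less than $r$. It therefore has at least $r$ singular values that are at least $a$. A standard normal variable lies in any interval of length $2t$ with probability at most $t$. Hence the next vector is rejected with conditional probability at most $N^{-r}$. The probability that fewer than $r$ vectors are selected is thus at most $2^qN^{-r(q-r)}$.

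Suppose that $w_1,\dots,w_r$ have been selected, and condition on $z_1,\dots,z_q$. Given $z_{q+i}^Tw_1,\dots,z_{q+i}^Tw_{l-1}$, the variable $z_{q+i}^Tw_l$ is normal with standard deviation greater than $a/N$. So all $rq$ of these variables have modulus at most $aN^{-2}$ with probability at most $N^{-rq}$.

The sum of the two bounds is at most $2^{q+1}N^{-rq/2}\le N^{-rN/10}$. ∎

Now fix a deterministic algorithm that makes $T$ linear measurements, where $1\le T\le10^{-4}N^2$. By the Gram–Schmidt process, and by replacing redundant queries with new ones, we may assume that its queries $M_1,\dots,M_T$ are orthonormal in $\mathbb S^N$. Their span $\mathcal M(y)$ is a function of the answer vector $y\in\mathbb R^T$. Put

$$
r=\lceil 510\,T/N\rceil,\qquad \mathcal L=\big\{M\in\mathcal M(y):\ \|M\|_F\le1,\ \|PMP\|_F\le N^{-23}\big\}.
$$

Then $r\le q/2$. The set $\mathcal L$ consists of the combinations of queries that almost avoid the larger noise.

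**Lemma 4.** *Run the algorithm on $H(A)$ for a fixed admissible $A$. With probability $1-o(1)$, every $M\in\mathcal L$ satisfies $s_{2r}(M)\le N^{-18}$.*

*Proof.* Write $z=(z_i)$. Call a pair $(z,y)$ *bad* if all $\|z_i\|\le N$ and the corresponding set $\mathcal L$ contains some $M$ with $s_{2r}(M)>N^{-18}$.

First fix $y$. The unit ball of $\mathcal M(y)$ has an $N^{-23}$-net with at most $(3N^{23})^T\le N^{24T}$ elements. If $(z,y)$ is bad, some element $M'$ of the net satisfies

$$
s_{2r}(M')\ge a:=\tfrac12N^{-18},\qquad \|PM'P\|_F\le2N^{-23}.
$$

Since $Pz_i=z_i$, this gives $|z_i^TM'z_j|\le2N^{-21}\le aN^{-2}$ for all $i,j$. By Lemma 3,

$$
\Pr_z\big((z,y)\text{ is bad}\big)\le N^{24T-rN/10}\qquad\text{for every fixed } y. \tag{4}
$$

The actual answers depend on $z$, and we handle this by bounding their density. Condition on $z$, $U$ and $G$, and let $H_0=H(A)-\sigma G'$. By Lemma 1, $y_t=(M_t,H_0)+\sigma\xi_t$ with independent standard normal $\xi_t$. So the conditional density of $y$ is at most $\sigma^{-T}=N^{25T}$ everywhere.

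On $\mathcal G$, (3) gives $|y_t|\le\|H(A)\|_F\le\sqrt N$. Thus $y$ lies in the cube $[-N/2,N/2]^T$, which has volume $N^T$. Integrating (4) over this cube yields

$$
\Pr\big(\mathcal G\text{ holds and }(z,y)\text{ is bad}\big)\le N^{25T}\cdot N^T\cdot N^{24T-rN/10}\le N^{-T}.
$$

Since $\Pr(\mathcal G)=1-o(1)$, the lemma follows. ∎

Each matrix in $\mathcal L$ thus has nearly low rank, but their ranges may together span the whole space. Flanders [15] observed that, in a linear space of matrices, every element maps the kernel of an element of maximal rank into its range. We need a stable form of this fact. To obtain it we maximize a volume instead of the rank, in the spirit of [18].

**Lemma 5.** *Let $\tau>0$, and let $\mathcal K=-\mathcal K$ be a nonempty compact convex subset of $\mathbb S^m$ with $s_\ell(K)\le\tau$ for all $K\in\mathcal K$. Then there is a subspace $\mathcal V$ with $\dim\mathcal V<\ell$ such that*

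$$
\big\|K|_{\mathcal V^\perp}\big\|\le4m^2\tau\qquad\text{for all }K\in\mathcal K.
$$

*Proof.* Let $K_0$ maximize $\Psi(K)=\prod_i\max\{1,s_i(K)/\tau\}$ over $\mathcal K$. Let $\mathcal V$ be spanned by the eigenvectors of $K_0$ whose eigenvalues exceed $\tau$ in modulus. Put $j=\dim\mathcal V<\ell$ and $\Delta=|\det(K_0|_{\mathcal V})|$, with $\Delta=1$ if $j=0$. Then $\Psi(K_0)=\Delta\tau^{-j}$. For every $K\in\mathcal K$ and every subspace $\mathcal Y$ of dimension $i$,

$$
|\det(K|_{\mathcal Y})|\le s_1(K)\cdots s_i(K)\le\tau^i\Psi(K)\le\tau^{i-j}\Delta. \tag{5}
$$

Fix $K\in\mathcal K$ and a unit vector $a\perp\mathcal V$. Define the polynomials

$$
\varphi(t)=\det\big((K_0+tK)|_{\mathcal V}\big),\qquad \psi(t)=\det\big((K_0+tK)|_{\mathcal V\oplus\mathbb Ra}\big).
$$

For real $t$, the matrix $(K_0+tK)/(1+|t|)$ lies in $\mathcal K$. So (5) gives

$$
|\varphi(t)|\le(1+|t|)^j\Delta,\qquad |\psi(t)|\le(1+|t|)^{j+1}\tau\Delta.
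$$

The first inequality is an equality at $t=0$, so $|\varphi'(0)|\le j\Delta$. The second, together with Bernstein's inequality for $h=1/m$, gives $|\psi'(0)|\le em^2\tau\Delta$.

Since $\mathcal V$ is invariant under $K_0$, the compression of $K_0$ to $\mathcal V\oplus\mathbb Ra$ is block diagonal. Therefore

$$
\psi'(0)=\varphi(0)\,a^TKa+\varphi'(0)\,a^TK_0a.
$$

As $|a^TK_0a|\le\tau$, we obtain $|a^TKa|\le(em^2+m)\tau\le4m^2\tau$. ∎

The subspace in Lemma 5 depends on all the queries, including later ones, so a simulator cannot know it in advance. The next procedure builds a substitute online. It keeps a positive definite majorant $S$ of the matrices seen so far, and it adds a direction only where $S$ has become large.

> **Algorithm 1: Online covering**
>
> **Input:** Matrices $K_1,\dots,K_T\in\mathbb S^m$ with $\|K_t\|\le1$, given one at a time.
>
> **Output:** Subspaces $\mathcal W_1\subseteq\dots\subseteq\mathcal W_T$.
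>
> **Step 0:** Put $\beta=N^{-16}$, $S=8\beta I$, $\mathcal W=\{0\}$ and $t=1$.
>
> **Step 1:** Put $\widetilde K=S^{-1/2}K_tS^{-1/2}$. If $\|\widetilde K\|\le1$, go to Step 2. Otherwise take a unit eigenvector $b$ of $\widetilde K$ for an eigenvalue of largest modulus, replace $S$ by $S^{1/2}(I+bb^T)S^{1/2}$, and repeat Step 1.
>
> **Step 2:** If $\|S|_{\mathcal W^\perp}\|\le N^{-13}$, go to Step 3. Otherwise add to $\mathcal W$ a top eigenvector of $S|_{\mathcal W^\perp}$, and repeat Step 2.
>
> **Step 3:** Output $\mathcal W_t=\mathcal W$. If $t<T$, increase $t$ by one and go to Step 1.

The analysis uses determinant potentials, a familiar device in online learning [19].

**Lemma 6.** *Algorithm 1 terminates, and the following statements hold.*

1. *$\|K_t|_{\mathcal W_t^\perp}\|\le N^{-13}$ for every $t$.*
2. *If a subspace $\mathcal V$ satisfies $\|K_t|_{\mathcal V^\perp}\|\le N^{-16}$ for every $t$, then $\dim\mathcal W_T\le500\dim\mathcal V$.*

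*Proof.* When Step 1 ends we have $-S\preceq K_t\preceq S$, so Step 2 ensures the first statement.

Let $\mathcal V$ be as in the second statement, and put $v=\dim\mathcal V$. We bound the number of updates in each of the two steps. Since $\mathcal V=\mathbb R^m$ is always allowed, this also proves termination.

*Updates in Step 1.* Put $S^*=(8/\beta)P_{\mathcal V}$. The matrix $S$ only increases, so $S\succeq8\beta I$. For $a=a_1+a_2$ with $a_1\in\mathcal V$ and $a_2\perp\mathcal V$,

$$
|a^TK_ta|\le\|a_1\|^2+2\|a_1\|\|a_2\|+\beta\|a_2\|^2\le\frac2\beta\|a_1\|^2+2\beta\|a_2\|^2\le\tfrac14a^T(S^*+S)a.
$$

With $Z=S^{-1/2}S^*S^{-1/2}$, this says that $|u^T\widetilde Ku|\le\frac14u^T(Z+I)u$ for all $u$.

Consider an update, so that $\lambda:=\|\widetilde K\|>1$. Write $b=b_1+b_2$, where $b_1$ is the projection of $b$ onto the eigenspaces of $Z$ with eigenvalues at least $1$. Then

$$
\lambda\|b_2\|^2=|b_2^T\widetilde Kb|\le\tfrac12\|b_2\|^2+\lambda\|b_1\|\|b_2\|.
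$$

Hence $\|b_2\|\le2\|b_1\|$ and $\|b_1\|^2\ge1/5$. It follows that

$$
b^T(I+Z)^{-1}b\le\|b_2\|^2+\tfrac12\|b_1\|^2\le\tfrac9{10}.
$$

The update doubles $\det S$, and it multiplies $\det(S+S^*)$ by $1+b^T(I+Z)^{-1}b\le1.9$. So the ratio $\det(S+S^*)/\det S$ is multiplied by at most $0.95\le e^{-1/20}$.

This ratio starts at $(1+\beta^{-2})^v\le N^{33v}$ and never falls below $1$. There are therefore at most $660\,v\ln N$ updates in total, and the final matrix $\bar S$ satisfies

$$
\det\bar S\le(8\beta)^m\,N^{500v}. \tag{6}
$$

*Updates in Step 2.* Let $a_1,\dots,a_d$ be the orthonormal vectors added, where $d=\dim\mathcal W_T$. We may assume $d\ge1$. Let $S_i$ be the value of $S$ when $a_i$ is added, and put

$$
\lambda_i=a_i^TS_ia_i>N^{-13},\qquad w_i=S_ia_i/\sqrt{\lambda_i}.
$$

The Cauchy–Schwarz inequality gives $w_iw_i^T\preceq S_i\preceq\bar S$, so $\bar S\succeq d^{-1}\sum_iw_iw_i^T$. Since $a_i$ is an eigenvector of the compression of $S_i$, we have $w_i\in\sqrt{\lambda_i}\,a_i+\operatorname{span}(a_1,\dots,a_{i-1})$. This triangular form gives

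$$
\det(\bar S|_{\mathcal W_T})\ge d^{-d}\prod_i\lambda_i\ge N^{-14d}.
$$

So the $d$ largest eigenvalues of $\bar S$ have product at least $N^{-14d}$, and the others are at least $8\beta$. Thus

$$
\det\bar S\ge(8\beta)^m(N^2/8)^d\ge(8\beta)^mN^d.
$$

Comparison with (6) gives $d\le500v$. ∎

We can now combine the three preceding lemmas.

**Theorem 1.** *Let an algorithm make $T$ linear measurements, where $1\le T\le10^{-4}N^2$. There is a randomized simulator that makes at most $1000\lceil510\,T/N\rceil$ products with a matrix $A\in\mathbb S^m$ and has the following property. For every admissible $A$, its output law is within total variation distance $o(1)$ of the output law of the algorithm on $H(A)$.*

*Proof.* The simulator can draw the seed itself. So we may assume that the algorithm is deterministic, with orthonormal queries $M_t$ as above.

*The true run.* Given $U$, and hence $P=I-UU^T$, the noise $\Xi=\theta PGP+\sigma G'$ has covariance

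$$
[L,L']=\theta^2(PLP,PL'P)+\sigma^2(L,L').
$$

Let $L_1,\dots,L_T$ be the Gram–Schmidt orthonormalization of $M_1,\dots,M_T$ for this inner product, and put $u_t=(L_t,H(A))$. Given $U$, the values $u_1,\dots,u_t$ and the answers $y_1,\dots,y_t$ determine each other. In particular, $L_t$ is a function of $U$ and $u_1,\dots,u_{t-1}$.

Put $K_t=\sigma U^TL_tU$. By (2) and Lemma 1,

$$
u_t=\big(L_t,\tfrac12P+2\mu I\big)+N^{10}(K_t,A)+\xi_t, \tag{7}
$$

where the $\xi_t$ are independent standard normal variables given $U$. The identity $[L_t,L_t]=1$ implies

$$
\|\sigma L_t\|_F\le1,\qquad \|P(\sigma L_t)P\|_F\le\sigma/\theta=N^{-23}.
$$

Thus $\sigma L_t\in\mathcal L$ and $\|K_t\|\le1$.

*The simulated run.* The simulator draws $U$. At time $t$ it computes $L_t$ and $K_t$ from its own earlier answers and passes $K_t$ to Algorithm 1. It makes one product with $A$ for each vector added to $\mathcal W$. It then knows

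$$
A_t=A-P_{\mathcal W_t^\perp}AP_{\mathcal W_t^\perp}=P_{\mathcal W_t}A+AP_{\mathcal W_t}-P_{\mathcal W_t}AP_{\mathcal W_t}.
$$

It generates $u_t$ from (7), with $A_t$ in place of $A$ and a fresh $\xi_t$, and gives the corresponding $y_t$ to the algorithm.

*Comparison.* Suppose that the two runs use the same $U$ and agree before time $t$. By the first statement of Lemma 6, the two conditional means of $u_t$ differ by at most

$$
N^{10}\big|\operatorname{tr}\big(P_{\mathcal W_t^\perp}K_tP_{\mathcal W_t^\perp}A\big)\big|\le N^{-3}\operatorname{tr}A\le N^{-3}.
$$

The total variation distance between two normal laws of variance one is at most the difference of their means. Hence the runs can be coupled to agree throughout with probability at least $1-TN^{-3}=1-o(1)$.

*Number of products.* Suppose that the conclusion of Lemma 4 holds in the true run. The set $\mathcal K=\{U^TMU:M\in\mathcal L\}$ is compact, convex and symmetric, and it contains every $K_t$. Its elements satisfy $s_{2r}\le N^{-18}$.

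Since $4m^2\le N^2$, Lemma 5 provides a subspace $\mathcal V$ with $\dim\mathcal V<2r$ and $\|K_t|_{\mathcal V^\perp}\|\le N^{-16}$ for all $t$. Lemma 6 then gives $\dim\mathcal W_T\le1000r$. We let the simulator stop with an arbitrary output if it would need more products. This changes its output law by $o(1)$. ∎

## 4 Complexity of Complete Searches

We first apply Theorem 1 to quadratics and then pass to general convex functions. For $H\in\mathbb S^N$, define

$$
f_H(x)=\tfrac12x^THx-\mu\,e_1^Tx,\qquad g_H(x)=\tfrac12x^T(H-N^{-22}I)x.
$$

If $H\succeq\mu I$, the unconstrained minimizer $\mu H^{-1}e_1$ of $f_H$ lies in $\mathcal X$, and $f_H^*=-\frac12\mu^2e_1^TH^{-1}e_1$.

**Theorem 2.** *There is a distribution $\mathcal D$ on matrices satisfying*

$$
N^{-24}I\preceq H\preceq I,\qquad \lambda_{\min}(H)\le3N^{-24},\qquad f_H^*\le-\tfrac16N^{-26} \tag{8}
$$

*with the following property. If a randomized algorithm makes at most $10^{-9}N^2$ linear measurements of $H\sim\mathcal D$ and outputs $\hat x\in\mathbb R^N$, then*

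1. *$\Pr\big(f_H(\hat x)\le\frac12f_H^*\big)\le\frac1{20}$;*
2. *$\Pr\big(g_H(\hat x)<0\big)\le\frac1{20}$.*

*Proof.* Let $A=B^TB/N^2$, with $B$ as in Lemma 2 and independent of the variables in Definition 3. Put $H=H(A)$. We compare the cases $n=m$ and $n=m-1$. In both, $A$ is admissible and (3) holds with probability $1-o(1)$.

*Case 1: $n=m$.* The distance from a column of $B$ to the span of the other columns is the modulus of a standard normal variable. Moreover, $s_m(B)$ is at least $m^{-1/2}$ times the least of these distances. Therefore

$$
\Pr\big(s_m(B)\le N^{-2}\big)\le m^{3/2}N^{-2}=o(1).
$$

So with probability $1-o(1)$ we have $A\succeq N^{-6}I$, and (3) gives $H\succeq N^{-21}I$. On this event,

$$
f_H(x)\ge-\tfrac12N^{-27}\quad\text{and}\quad g_H(x)\ge0\qquad\text{for all }x. \tag{9}
$$

*Case 2: $n=m-1$.* Let $v_0$ be a unit vector in $\ker A$, and put $v=Uv_0$. Then $v$ is uniform on the unit sphere, so $|e_1^Tv|\ge1/N$ with probability $1-o(1)$. By (3), $v^THv\le3\mu$. Minimizing along $v$ gives

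$$
f_H^*\le-\frac{\mu^2(e_1^Tv)^2}{2v^THv}\le-\frac{\mu}{6N^2}.
$$

Thus (8) holds with probability $1-o(1)$. Let $\mathcal D$ be the law of $H$ in this case, conditioned on (8).

Now append the measurement $\hat x\hat x^T$ to the given algorithm. The extended algorithm can decide whether the event

$$
\mathcal A=\big\{f_H(\hat x)\le-\tfrac1{12}N^{-26}\ \text{ or }\ g_H(\hat x)<0\big\}
$$

occurs. By (9), $\mathcal A$ has probability $o(1)$ in Case 1.

By Theorem 1, this decision can be simulated with at most $6\cdot10^{-4}N$ products with $A$, up to an error $o(1)$. By Lemma 2, the probability of $\mathcal A$ in Case 2 is therefore at most $0.03+o(1)$. Under $\mathcal D$ it is at most $1/20$. When (8) holds, both events in the theorem imply $\mathcal A$. ∎

Theorem 2 determines the number of searches up to a constant factor.

**Theorem 3.** *Let $1\le k\le N$. For each task below, the least number of $k$-searches with which a randomized algorithm can succeed with probability at least $1/2$ on every instance is $\Theta(N^2/k^2)$, with absolute constants.*

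1. *The function $f$ is a quadratic with $N^{-24}I\preceq\nabla^2f\preceq I$ and unconstrained minimizer in $\mathcal X$. The task is to find $x$ with $f(0)-f(x)\ge\frac12(f(0)-f^*)$. The same holds for the task of finding an $N^{-27}$-optimal point.*
2. *The function $f$ is a quadratic form with $\|\nabla^2f\|\le1$ and $\lambda_{\min}(\nabla^2f)\le-\frac12N^{-22}$. The task is to find $x$ with $f(x)<0$.*

*Proof.* Under (8), $f_H$ and $g_H$ are instances of the first and second task. Also, every $N^{-27}$-optimal point $x$ of $f_H$ satisfies $f_H(x)\le\frac12f_H^*$.

The restriction of either function to $d_0+\operatorname{span}(d_1,\dots,d_k)$ is determined by the numbers $d_i^THd_j$ for $0\le i\le j\le k$. These are at most $3k^2$ linear measurements. By Theorem 2, more than $10^{-9}N^2/(3k^2)$ searches are necessary.

For the upper bound it suffices to determine $f$ completely. If $k=1$, search the $N(N+1)/2$ lines through the origin along $e_i$ and $e_i+e_j$. If $k\ge2$, split the coordinates into at most $4N/k$ groups of size at most $\lfloor k/2\rfloor$, and search the coordinate subspace of every pair of groups. ∎

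**Remark 1.** The lower bound for $k=1$ applies to the number of directions used by DFDS, improving hit-and-run, random pursuit and conjugate direction methods. It also applies to any variant that learns its directions from past observations. On the functions $f_H$, PAS reaches accuracy $N^{-27}$ in $O(N\ln N)$ expected iterations [2]. Hence PAS cannot be implemented with $o(N/\ln N)$ complete line searches per iteration, even on convex quadratics.

A quadratic is known exactly after $O(N^2)$ lines, so its complexity stops growing as $\epsilon$ decreases. For general convex functions we can nest independent instances, each of which stays invisible until the preceding one has been solved.

**Theorem 4.** *Consider the convex functions on $\mathbb R^N$ that are $1$-Lipschitz on $\mathcal X$, and let $0<\epsilon\le N^{-81}$.*

1. *A randomized algorithm that finds an $\epsilon$-optimal point of every such function with probability at least $1/2$ needs $\Omega\big(N^2\ln(1/\epsilon)/\ln N\big)$ complete line searches.*
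2. *There is a randomized algorithm that finds such a point almost surely with $O\big(N^2\ln(1/\epsilon)\big)$ complete line searches.*

*Proof.* For the first statement, put

$$
\gamma=N^{-27},\qquad \rho=N^{-14},\qquad \alpha=N^{-25},\qquad \omega=\alpha\rho^2=N^{-53}.
$$

Let $J$ be the largest integer with $\epsilon\le N^{-28-53J}$. Then $J\ge1$ and $J\ge\ln(1/\epsilon)/(134\ln N)$.

*Construction.* Draw $H_1,\dots,H_J$ independently from $\mathcal D$, and let $x_j^*\in\mathcal X$ minimize $f_{H_j}$. Starting from $c_0=0$ and $b_0=0$, define

$$
F_j(x)=b_{j-1}+\omega^jf_{H_j}\Big(\frac{x-c_{j-1}}{\rho^j}\Big),\qquad c_j=c_{j-1}+\rho^jx_j^*,\qquad b_j=b_{j-1}+\omega^j\Big(f_{H_j}^*+\frac\gamma2\Big).
$$

Let $F=\max_{j\le J}F_j$. With $Q_j(x)=\frac12(x-c_j)^TH_j(x-c_j)$, we have

$$
F_j=b_j+\alpha^j\big(Q_j-\tfrac12\gamma\rho^{2j}\big).
$$

Since $-\mu/2\le f_{H_j}^*\le-2\gamma$, for $i>j$ we have

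$$
0\le b_j-b_i\le2\omega^{j+1},\qquad \|c_i-c_j\|\le2\rho^{j+1}. \tag{10}
$$

In particular $c_j\in\mathcal X$, and $\|\nabla F_j\|\le2\alpha^j\le1$ on $\mathcal X$. So $F$ belongs to the class.

Put $\mathcal E_j=\{x:Q_j(x)\le\gamma\rho^{2j}\}$. After rescaling, this is the set where $f_{H_j}\le f_{H_j}^*+\gamma$. If $x\notin\mathcal E_j$ and $i>j$, then

$$
Q_i(x)\le\|x-c_j\|^2+4\rho^{2j+2}\le\Big(\frac2\mu+\frac{4\rho^2}\gamma\Big)Q_j(x)\le3N^{24}Q_j(x).
$$

Consequently,

$$
F_i(x)\le b_j+\tfrac12\alpha^jQ_j(x)\le F_j(x)\qquad(x\notin\mathcal E_j,\ i>j). \tag{11}
$$

Next, (10) gives $Q_j(c_J)\le\frac14\gamma\rho^{2j}$ and $b_j-b_J\le\frac18\gamma\omega^j$ for all $j\le J$. Hence

$$
F(c_J)\le b_J-\tfrac18\gamma\omega^J\le b_J-\epsilon.
$$

Every $\epsilon$-optimal point therefore has $F_j\le b_J\le b_j$ for all $j$, and so it lies in all the sets $\mathcal E_j$.

*Counting lines.* Let the algorithm use at most $n$ lines, and append one more line through its output. Put $t_0=1$. Let $t_j$ be the index of the first line that meets each of $\mathcal E_1,\dots,\mathcal E_j$, with $t_j=\infty$ if there is none. Success implies $t_J\le n+1$.

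By (11), $F$ equals $\max_{i\le j}F_i$ on every line with index less than $t_j$. So $t_j$, and the run up to the choice of line $t_j$, depend only on the seed and $H_1,\dots,H_j$.

Put $n_0=\lfloor10^{-9}N^2/3\rfloor$. Call stage $j$ *fast* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+n_0$. Condition on the seed and $H_1,\dots,H_{j-1}$, and suppose that $t_{j-1}<\infty$. This fixes $b_{j-1}$, $c_{j-1}$ and the run up to the choice of line $t_{j-1}$, while $H_j$ still has law $\mathcal D$.

Continue the run on $\max_{i\le j}F_i$ for at most $n_0$ lines, starting with line $t_{j-1}$. Each line can be answered with three linear measurements of $H_j$. Return the point of these lines where $F_j$ is least. If stage $j$ is fast, this point lies in $\mathcal E_j$, so after rescaling it satisfies $f_{H_j}\le\frac12f_{H_j}^*$. By Theorem 2, stage $j$ is fast with probability at most $1/20$.

By Markov's inequality, with probability at least $9/10$ at most $J/2$ stages are fast. This event intersects the success event. On the intersection $t_J-t_0\ge Jn_0/2$, so $n\ge Jn_0/2$. This proves the first statement.

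*Upper bound.* We use the classical center of gravity method, starting from $\mathcal X$. By Grünbaum's inequality and continuity, the centroid of the current body is the center of a small ball inside the body with the following property: every cut through a point of this ball keeps at most $2/3$ of the volume.

Choose $x$ uniformly in this ball. Almost surely $f$ is differentiable at $x$, and the $N$ coordinate lines through $x$ give $f(x)$ and $\nabla f(x)$. Stop if $\nabla f(x)=0$. Otherwise discard the points $x'$ with $\nabla f(x)^T(x'-x)>0$, all of which satisfy $f(x')>f(x)$.

Let $x^*$ be a minimizer of (1). The ball $x^*+\frac\epsilon2(\mathcal X-x^*)$ consists of $\epsilon$-optimal points and has relative volume $(\epsilon/2)^N$. After $O(N\ln(1/\epsilon))$ cuts one of its points has been discarded, so the best chosen point is $\epsilon$-optimal. ∎

## 5 Conclusions

We have determined, up to a constant factor, the worst-case number of complete line searches for quadratic programs with condition number up to $N^{24}$ in large dimension. It is of order $N^2$, the same order as the cost of learning the whole Hessian. For Lipschitz convex functions at accuracy $\epsilon\le N^{-81}$, the number is of order $N^2\ln(1/\epsilon)$ up to a factor $\ln N$. In view of Protasov's bound [6], unlimited depth along each direction then saves at most a factor $O(\ln^2N)$ over single function evaluations.

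These are asymptotic worst-case statements with small constants. They do not conflict with the gains from depth observed on the benchmarks of [1].

Three questions remain open. The first is whether $\Omega(N\sqrt\kappa)$ lines are necessary for quadratics throughout the range $\kappa\le N^2$. The second is whether the factor $\ln N$ in Theorem 4 can be removed. The third is whether complete line searches can beat single evaluations on nonsmooth convex functions at coarse accuracy.
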